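# Uniform Saturation in Linear Inequality Systems on Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An inequality of a linear system is uniformly saturated if every solvable linear program on the solution set has an optimal solution at which that inequality is active. In finite dimensions this happens exactly when the solution set is the sum of the corresponding face and the recession cone. We determine the closed convex subsets $D$ of a real Banach space such that this characterization holds for all systems whose solutions lie in $D$. They are the sets with finite-dimensional lineality space that have a monotone convergence property and a weak compactness property. Omitting the last property gives the exact condition for the decomposition to hold up to closure. In particular, the characterization holds for all systems with nonnegative variables in a Banach lattice if and only if the norm is order continuous. It holds in all normal cones of a space if and only if the space is reflexive.

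**Key Words:** infinite linear systems, saturation, recession cone, regular cone, Banach lattice.

**AMS subject classification:** 90C05, 90C48, 52A07, 46B40.

## 1 Introduction

Let $X$ be a real Banach space and let $\sigma=\{a_t(x)\ge b_t,\ t\in T\}$ be a system with $a_t\in X^*$, $b_t\in\mathbb R$ and any index set $T$. Every system is assumed to have a nonempty solution set $F$ and a distinguished index $s$ with $a_s\ne0$. We put
$$H_s:=\{x\in X\mid a_s(x)=b_s\},\qquad F^s:=F\cap H_s,$$
and call $s$ *carrier* if $F^s=F$. For $c\in X^*$, let $v(c)$ be the infimum of $c$ on $F$, and let $F^*(c)$ be the set where it is attained.

Saturation in a single linear program goes back to Boot (1962); for semi-infinite programs see Goberna et al. (2003). The uniform notions are due to Goberna et al. (2005). The index $s$ is *uniformly saturated* (US) if $H_s$ meets every nonempty set $F^*(c)$ with $c\neq0$. It is *uniformly strongly saturated* (USS) if $H_s$ contains all these sets, and *weakly uniformly saturated* (WUS) if it is US without being USS. For $X=\mathbb R^n$, Propositions 5.1 and 5.2 of that paper characterize the WUS indices by decompositions of $F$. Together with its Proposition 4.1, they give
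$$s\text{ is US}\iff F=F^s+O^+F, \tag{1}$$
where $O^+F$ is the recession cone of $F$.

Related decompositions, with a compact first summand, were later studied in $\mathbb R^n$ by Goberna et al. (2010, 2013). In that setting, Martínez-Legaz and Pintea (2023, Proposition 11) show that a compact convex set $C\subset F$ meets every nonempty optimal set if and only if $F=C+O^+F$. The closest infinite-dimensional work known to us is Grzybowski and Przybycień (2021), on cancellation and closedness for Minkowski sums of weakly narrow sets. It does not treat saturation, and weak narrowness already fails for the positive cone of $\ell_2$.

Some hypothesis is needed for (1), even in a Hilbert space and even if the sum is replaced by its closure.

**Example 1.1.** In $\ell_2\times\mathbb R$, let $s$ be the index of the first inequality of
$$\sigma=\{r\ge0;\ -1\le x_n+r/\sqrt n\le1,\ n\in\mathbb N\}.$$
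Since $(1/\sqrt n)\notin\ell_2$, we have $O^+F=\{0\}$, while $(0,1)\in F\setminus F^s$. Given $(x,r)\in F$, put $\xi_n=x_n+r/\sqrt n$, choose $N$ with $|\xi_n|\le1/2$ for $n>N$, and let $y=(\xi_1,\dots,\xi_N,0,\dots)$. Then $(x,r)$ is the midpoint of the feasible points $(y,0)$ and $(2x-y,2r)$. Thus $(y,0)$ is optimal whenever $(x,r)$ is, and $s$ is US.

Our aim is to find the exact range of validity of (1). For a nonempty closed convex set $D\subset X$, let $\operatorname{lin}D:=O^+D\cap(-O^+D)$ and
$$\widehat D:=\operatorname{cl}\operatorname{cone}(D\times\{1\})=\{(\tau x,\tau)\mid x\in D,\ \tau>0\}\cup(O^+D\times\{0\}).$$
A sequence $(q_n)$ in a closed convex cone $Q$ is *dominated* by $e$ if $e-\sum_{k\le n}q_k\in Q$ for all $n$. We consider two properties of $D$, in which convergence modulo a subspace means convergence in the quotient space.

- **(R)** For every dominated sequence $(q_n)$ in $\widehat D$, the series $\sum q_n$ converges in norm modulo $\operatorname{lin}\widehat D$.
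- **(W)** If $u_n\in D$, $v_n\in O^+D$ and $(u_n+v_n)$ converges in norm, then a subsequence of $(v_n)$ converges weakly modulo $\operatorname{lin}D$.

By a *system in $D$* we mean a system with $F\subset D$. One may think of $D$ as the set defined by the sign constraints. The main result, Theorem 6.2, states that

> (1) holds for every system in $D$ if and only if $\dim\operatorname{lin}D<\infty$ and $D$ satisfies (R) and (W).

For $D=\mathbb R^n$ this recovers the known result. It also applies to arbitrary systems with nonnegative variables in $c_0$ or in $L_p$, $1\le p<\infty$, and shows that (1) fails for some such system in $C[0,1]$. The conditions are necessary for (1) to hold throughout $D$; an individual system may satisfy (1) without them.

Sections 3 and 5 characterize the US and WUS indices when $F$ satisfies (R) and (W), with no restriction on $\operatorname{lin}F$. Section 4 treats the USS indices of arbitrary systems, and Section 6 proves necessity. The finite-dimensional proofs rest on extreme points and extreme directions, which cannot serve here (Remarks 3.1 and 5.1). We use positive perturbations of the objective instead.

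## 2 Preliminaries

We write $\operatorname{extr}$, $\operatorname{bd}$ and $\operatorname{cl}^*$ for the set of extreme points, the boundary and the weak\* closure. Cones contain $0$. Let $Q$ be a closed convex cone in a Banach space $E$, with positive polar $Q^0\subset E^*$. The cone is *pointed* if $\operatorname{lin}Q=\{0\}$. It is *normal* if there is $\kappa$ such that $\|u\|\le\kappa\|u+v\|$ for all $u,v\in Q$. It is *regular*, in the sense of Krasnosel'skii (1964), if every dominated sequence in $Q$ has a convergent series.

We have $\operatorname{lin}\widehat D=\operatorname{lin}D\times\{0\}$, and (R) says that $\widehat D/\operatorname{lin}\widehat D$ is regular. If $D$ is a cone, then $\widehat D=D\times\mathbb R_+$, so (R) says that $D/\operatorname{lin}D$ is regular. Each of (R) and (W) holds for $D$ if and only if it holds for $D/\operatorname{lin}D$. For (W), this uses that convergent sequences in a quotient have convergent liftings.

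The following results are classical. Those on bases and on $c_0$ are in Chapters 1 and 2 of Albiac and Kalton (2006).

- **(B1)** Every infinite-dimensional Banach space contains a basic sequence. Subsequences and nonzero rescalings of basic sequences are basic, and a basic sequence cannot converge weakly to a nonzero vector.
- **(B2)** If $0<\inf\|x_n\|\le\sup\|x_n\|<\infty$, then $(x_n)$ has a basic subsequence or a subsequence converging weakly to a nonzero vector (Kadec–Pełczyński and Eberlein–Šmulian).
- **(B3)** The coordinate functionals of a basic sequence satisfy $\sup\|x_n^*\|\|x_n\|<\infty$. If the $x_n$ are unit vectors and $\sum\|x_n-y_n\|$ is small enough, then $(y_n)$ is basic.
- **(B4)** In a Banach space with no subspace isomorphic to $c_0$, a series converges whenever its finite subsums form a bounded set (Bessaga–Pełczyński).
- **(B5)** The points of a closed convex set at which some nonzero functional attains its minimum are dense in the boundary of the set (Bishop and Phelps (1963)).
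- **(B6)** A pointed closed convex cone $Q\subset E$ is normal if and only if $Q^0-Q^0=E^*$ (Krein; see Aliprantis and Tourky (2007)).
- **(B7)** A Banach lattice has order continuous norm if and only if its positive cone is regular, and if and only if its order intervals are weakly compact (Meyer-Nieberg (1991), Theorem 2.4.2).

With $\sigma$ we associate the convex cones
$$K_\sigma:=\operatorname{cone}\{(a_t,b_t),\ t\in T;\ (0,-1)\},\qquad M_\sigma:=\operatorname{cone}\{a_t,\ t\in T\}.$$
The bipolar theorem gives $(O^+F)^0=\operatorname{cl}^*M_\sigma$, as well as Farkas' lemma: a family $\sigma$ of inequalities is consistent if and only if $(0,1)\notin\operatorname{cl}^*K_\sigma$, and in that case $c\ge\beta$ on $F$ if and only if $(c,\beta)\in\operatorname{cl}^*K_\sigma$.

**Lemma 2.1.** *Let $Q$ be regular and let $q_n,z_n\in Q$. If $z_n+\sum_{k\le n}q_k$ converges, then $\sum q_n$ and $(z_n)$ converge.*

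*Proof.* If $e$ is the limit, then $e-\sum_{k\le n}q_k=\lim_m\big(z_m+\sum_{n<k\le m}q_k\big)\in Q$. So $(q_n)$ is dominated. $\square$

The next two lemmas identify the obstructions to (R) and (W).

**Lemma 2.2.** *For a nonempty closed convex set $D$, the following are equivalent:*

(i) *$\dim\operatorname{lin}D=\infty$ or $D$ fails (R).*

(ii) *$\widehat D$ contains a dominated basic sequence of unit vectors.*

*Proof.* Let $L=\operatorname{lin}\widehat D$.

(ii)$\Rightarrow$(i) If (i) is false, a dominated sequence of unit vectors satisfies $\operatorname{dist}(q_n,L)\to0$, with $\dim L<\infty$. A subsequence then converges to a unit vector, so $(q_n)$ is not basic.

(i)$\Rightarrow$(ii) If $\dim L=\infty$, take a normalized basic sequence in $L$; it is dominated by $0$.

Otherwise (R) fails and $L$ has a closed complement $E_0$. Projecting along $L$, we obtain a sequence in $\widehat D\cap E_0$, dominated by some $e$, whose series diverges. Its sums over suitable successive disjoint blocks have norms at least some $\delta>0$. Normalizing these sums gives unit vectors $p_j\in\widehat D\cap E_0$ dominated by $e/\delta$.

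Let $p\in\widehat D\cap E_0$ be the weak limit of a subsequence. Since $e/\delta-p_{j_1}-\dots-p_{j_m}\in\widehat D$ for distinct indices, we have $e/\delta-mp\in\widehat D$ for every $m$. Hence $-p\in\widehat D$, and $p\in L\cap E_0=\{0\}$. By (B2), $(p_j)$ has a basic subsequence, which is still dominated. $\square$

**Lemma 2.3.** *For a nonempty closed convex set $D$, the following are equivalent:*

(i) *$\dim\operatorname{lin}D=\infty$ or $D$ fails (W).*

(ii) *There are a basic sequence $(v_n)$ in $O^+D$, points $u_n\in D$ and $f\in X^*$ such that $(u_n+v_n)$ converges and $f(v_n)\to1$.*

*Proof.* Let $L=\operatorname{lin}D$.

(ii)$\Rightarrow$(i) Suppose that (i) is false. Along a subsequence, $v_n=v_n'+l_n$, with $(v_n')$ weakly convergent and $l_n\in L$. If $(l_n)$ has a bounded subsequence, then a subsequence of $(v_n)$ converges weakly to a vector at which $f=1$. If $\|l_n\|\to\infty$, then a subsequence of $(v_n/\|l_n\|)$ converges to a unit vector. Both alternatives contradict (B1).

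(i)$\Rightarrow$(ii) Note first that a basic sequence with $\|v_n\|\ge2^n$ always admits a suitable $f$. Indeed, $\sum v_n^*$ converges by (B3), and we can extend it to $X$.

If $\dim L=\infty$, choose such a sequence in $L$ and put $u_n=x-v_n$, with $x\in D$ fixed.

Otherwise, let $X_0$ be a closed complement of $L$, and let $u_n,v_n$ violate (W). Transferring the $L$-component of $v_n$ to $u_n$, we may assume that $v_n\in X_0$. The sequence $(v_n)$ has no weakly convergent subsequence.

If $(v_n)$ is bounded, it has a basic subsequence by (B2). This subsequence is not weakly null, so $f(v_n)\to1$ along a further subsequence, for some $f\in X^*$.

If $(v_n)$ is unbounded, we may assume that $\|v_n\|\ge2^n$. Let $p\in O^+D\cap X_0$ be the weak limit of a subsequence of $(v_n/\|v_n\|)$. Along this subsequence, $(u_n,1)/\|v_n\|\in\widehat D$ converges weakly to $(-p,0)$. Hence $p\in L\cap X_0=\{0\}$. By (B2), $(v_n)$ has a basic subsequence, and the first observation supplies $f$. $\square$

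The following facts on cones are standard, and we include the short argument.

**Lemma 2.4.** *A pointed closed convex cone $Q$ satisfying (W) is regular, and a regular cone is normal. In a reflexive space the three properties are equivalent.*

*Proof.* If $Q$ is not normal, there are $u_n,v_n\in Q$ with $\|u_n+v_n\|\le2^{-n}$ and $\|v_n\|\ge n$. This violates (W). It also violates regularity, because $(v_n)$ is dominated by $\sum(u_n+v_n)$. In a reflexive space, normality gives (W) by weak compactness of balls.

Finally assume (W), so that $Q$ is normal with some constant $\kappa$. Let $z_n$ be the partial sums of a sequence dominated by $e$. Since $(e-z_n)+z_n=e$, a subsequence of $(z_n)$ converges weakly to some $z$, and $z-z_n\in Q$ for all $n$. Given $\varepsilon>0$, Mazur's theorem yields a convex combination $y$ of the $z_k$ with $\|z-y\|\le\varepsilon$. For large $n$ we have $z_n-y\in Q$, whence $\|z-z_n\|\le\kappa\varepsilon$. $\square$

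**Proposition 2.1.** (i) *Let $F\subset D$, where $D$ is closed and convex and $\dim\operatorname{lin}D<\infty$. Then each of (R) and (W) passes from $D$ to $F$.*

(ii) *If $X$ is reflexive, then $F$ satisfies (R) if and only if $\operatorname{span}\operatorname{cl}^*K_\sigma$ is closed. In that case $F$ also satisfies (W).*

(iii) *If $\dim X<\infty$ or $T$ is finite, then $F$ satisfies (R) and (W).*

*Proof.* (i) Since $\widehat F\subset\widehat D$ and $O^+F\subset O^+D$, statement (ii) of Lemma 2.2 or of Lemma 2.3 for $F$ implies the same statement for $D$.

(ii) Let $Q=\widehat F/\operatorname{lin}\widehat F$. Its polar is identified with
$$\widehat F^{\,0}=\{(c,-\beta)\mid(c,\beta)\in\operatorname{cl}^*K_\sigma\}.$$
The span of this polar is dense in the dual of the quotient space, because $Q$ is pointed and the space is reflexive. By (B6), the span is closed if and only if $Q$ is normal. By Lemma 2.4, this is equivalent to regularity of $Q$, and to (W) for $Q$. Applying the latter to the classes of $(u_n,1)$ and $(v_n,0)$ gives (W) for $F$.

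(iii) Apply (ii) in the finite-dimensional space $X/\operatorname{lin}F$. $\square$

## 3 Uniform saturation

Uniform saturation gives information only on solvable problems. To reach all problems with finite value, we make them solvable by a small perturbation that is nonnegative on a given cone. The proof is the argument of Ekeland (1974) with an asymmetric distance, as in Cobzaş (2019); regularity provides the required completeness. A different one-sided Bishop–Phelps theorem appears in Cascales et al. (2015).

**Lemma 3.1.** *Let $Q$ be a regular cone in a Banach space $E$, let $A\subset Q$ be nonempty, closed and convex, and let $c\in E^*$ be bounded below on $A$. For each $\varepsilon>0$ there is $p\in Q^0$, with $\|p\|\le\varepsilon$, such that $c+p$ attains its infimum on $A$.*

*Proof.* The function $\rho(z):=\inf_{q\in Q}\|z+q\|$ is sublinear, satisfies $0\le\rho\le\|\cdot\|$, and vanishes on $-Q$. For $z\in A$, put
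$$S(z):=\{y\in A\mid c(y)+\varepsilon\rho(y-z)\le c(z)\}.$$
This set is closed and contains $z$, and $S(y)\subset S(z)$ for $y\in S(z)$. Starting from any $z_0\in A$, choose $z_n\in S(z_{n-1})$ with
$$c(z_n)\le\inf_{S(z_{n-1})}c+2^{-n}.$$
Then $\varepsilon\sum\rho(z_n-z_{n-1})\le c(z_0)-\inf_Ac$. So there are $q_n\in Q$ with $\sum\|z_n-z_{n-1}+q_n\|<\infty$. Consequently $z_n+\sum_{k\le n}q_k$ converges, and Lemma 2.1 shows that $z_n\to\bar z\in\bigcap_nS(z_n)$.

If $y\in S(\bar z)$, then $y\in S(z_{n-1})$, so $c(y)\ge c(z_n)-2^{-n}$ for all $n$. Thus $c(y)\ge c(\bar z)$. Together with the definition of $S(\bar z)$, this gives
$$c(y)+\varepsilon\rho(y-\bar z)\ge c(\bar z)\quad\text{for all }y\in A.$$
Since $\rho$ is continuous, the sum rule for convex subdifferentials yields $p\in E^*$, with $p\le\varepsilon\rho$, such that $\bar z$ minimizes $c+p$ on $A$. The inequality $p\le\varepsilon\rho$ implies $\|p\|\le\varepsilon$ and $p\in Q^0$. $\square$

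The last step of the next proof adapts the iteration behind the cancellation law of Rådström (1952).

**Proposition 3.1.** *Let $F$ satisfy (R), and let $C\subset F$ be nonempty and convex. The following are equivalent:*

(i) *$\inf_Cc=v(c)$ whenever $F^*(c)\ne\emptyset$.*

(ii) *$\inf_Cc=v(c)$ whenever $v(c)>-\infty$.*

(iii) *$F=\operatorname{cl}(C+O^+F)$.*

*Proof.* Functionals bounded below on $F$ vanish on $\operatorname{lin}F$, and $C+O^+F$ is invariant under translations by $\operatorname{lin}F$. We may therefore pass to $X/\operatorname{lin}F$ and assume that $\widehat F$ is regular.

(iii)$\Rightarrow$(i) A functional bounded below on $F$ is nonnegative on $O^+F$.

(i)$\Rightarrow$(ii) Let $v(c)>-\infty$ and $\varepsilon>0$. Apply Lemma 3.1 to $Q=\widehat F$ and $A=F\times\{1\}$. We obtain $p\in\widehat F^{\,0}$, with $\|p\|\le\varepsilon$, such that the continuous affine function $c+p(\cdot,1)$ attains its infimum on $F$. By (i), for every $x\in F$,
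$$\inf_Cc\le\inf_C\big(c+p(\cdot,1)\big)=\inf_F\big(c+p(\cdot,1)\big)\le c(x)+\varepsilon\|(x,1)\|.$$
Let $\varepsilon\to0$ and then take the infimum over $x$.

(ii)$\Rightarrow$(iii) We first note that
$$F\subset\operatorname{cl}\left(\tfrac12C+\tfrac12F\right). \tag{2}$$
Otherwise, separation gives $x\in F$ and $c$ with $c(x)<\frac12\inf_Cc+\frac12v(c)$. Then $v(c)$ is finite, and (ii) yields the contradiction $c(x)<v(c)$.

Fix $x_0\in F$ and $\varepsilon>0$. By (2), we can write successively
$$x_{n-1}=\tfrac12y_n+\tfrac12x_n+r_n,\qquad y_n\in C,\quad x_n\in F,\quad\|r_n\|\le\varepsilon.$$
Put $r=\sum_{k\ge1}2^{1-k}r_k$, so that $\|r\|\le2\varepsilon$. Then
$$2^{-n}(x_n,1)+\sum_{k\le n}2^{-k}(y_k,1)=\Big(x_0-\sum_{k\le n}2^{1-k}r_k,\ 1\Big)\longrightarrow(x_0-r,1).$$
By Lemma 2.1, the series $y=\sum2^{-k}y_k$ converges, and $y\in\operatorname{cl}C$. Moreover, $2^{-n}(x_n,1)\to(x_0-r-y,0)\in\widehat F$. Thus $x_0-r\in\operatorname{cl}C+O^+F$. As $\varepsilon$ is arbitrary, $x_0\in\operatorname{cl}(C+O^+F)$. The opposite inclusion is clear. $\square$

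**Proposition 3.2.** *Let $F$ satisfy (R) and (W), and let $C\subset F$ be a nonempty closed convex set with $C+\operatorname{lin}F=C$. Then $C+O^+F$ is closed. It equals $F$ if and only if $C$ meets every nonempty set $F^*(c)$.*

*Proof.* Let $\pi$ be the quotient map modulo $\operatorname{lin}F$, and let $u_n+v_n\to x$, with $u_n\in C$ and $v_n\in O^+F$. By (W), a subsequence of $(\pi v_n)$ converges weakly to some $\pi k$. The sets $\pi(O^+F)$ and $\pi C$ are closed and convex, and their inverse images are $O^+F$ and $C$. Hence $k\in O^+F$ and $x-k\in C$, which proves closedness.

If $C$ meets every nonempty optimal set, Proposition 3.1 now gives $F=C+O^+F$. Conversely, if $y+k\in F^*(c)$ with $y\in C$ and $k\in O^+F$, then $c(k)\ge0$, so $y\in F^*(c)$. $\square$

**Corollary 3.1.** *If $F$ satisfies (R) and $s$ is US, then $F=\operatorname{cl}(F^s+O^+F)$. If $F$ satisfies (R) and (W), the following are equivalent:*

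(i) *$s$ is US.*

(ii) *$F=F^s+O^+F$.*

(iii) *$\operatorname{cl}^*\big(K_\sigma+\mathbb R(a_s,b_s)\big)\cap\big(\operatorname{cl}^*M_\sigma\times\mathbb R\big)=\operatorname{cl}^*K_\sigma$.*

*Proof.* Since $\emptyset\ne F\ne X$, (B5) provides $c\ne0$ with $F^*(c)\ne\emptyset$. So $F^s\neq\emptyset$ when $s$ is US. Also $F^s+\operatorname{lin}F=F^s$. The first assertion and (i)$\Leftrightarrow$(ii) follow from Propositions 3.1 and 3.2 with $C=F^s$.

For (iii), apply Farkas' lemma to $\sigma\cup\{-a_s(x)\ge-b_s\}$. If $F^s=\emptyset$, then $(0,1)$ belongs to the left-hand side only, so both (ii) and (iii) fail. If $F^s\ne\emptyset$, the left-hand side consists of the pairs $(c,\beta)$ with $c\ge\beta$ on $F^s+O^+F$. This set is closed and convex, so (ii)$\Leftrightarrow$(iii) follows by separation. $\square$

**Remark 3.1.** The equality $F=F^s+O^+F$ always implies $\operatorname{extr}F\subset H_s$, since $y+k$ is the midpoint of $y$ and $y+2k$. In $\mathbb R^n$, the condition $\emptyset\ne\operatorname{extr}F\subset H_s$ conversely implies that $s$ is US (Goberna et al. (2005), Proposition 3.1). That converse does not survive, even under (R) and (W). In $L_2[0,1]$, take $F=\{x\ge0\mid\int x\le1\}$ and the inequality $\int x\ge0$. Then $\operatorname{extr}F=F^s=\{0\}$, but $F^*(-a_s)$ is nonempty and misses $H_s$.

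## 4 Uniform strong saturation

Here no assumption on $F$ is needed. The argument of Goberna et al. (2005, Proposition 4.1) applies once the supporting hyperplane theorem is replaced by (B5).

**Proposition 4.1.** *The index $s$ is USS if and only if $s$ is carrier or $F=\{x\in X\mid a_s(x)\ge b_s\}$.*

*Proof.* If $s$ is USS, then $\operatorname{bd}F\subset H_s$ by (B5). The connected set $\{a_s>b_s\}$ misses $\operatorname{bd}F$, so it is either disjoint from $F$ or contained in $F$. These are the two stated alternatives.

Conversely, in both cases $\operatorname{bd}F\subset H_s$, and a nonzero functional cannot attain its minimum at an interior point. $\square$

## 5 Weak uniform saturation

A single statement covers solution sets with and without lines.

**Proposition 5.1.** *If $F$ satisfies (R) and (W), the following are equivalent:*

(i) *$s$ is WUS.*

(ii) *$F=F^s+O^+F$, $F^s\ne F$ and $F^s\ne H_s$.*

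(iii) *$H_s\not\subset F$ and $F=C+K$, for a closed convex set $C\subset H_s$ and a closed convex cone $K\not\subset\ker a_s$.*

*Proof.* (i)$\Rightarrow$(ii) Corollary 3.1 gives the decomposition, and Proposition 4.1 gives $F^s\ne F$. Hence $a_s(k)>0$ for some $k\in O^+F$. If $F^s=H_s$, it would follow that $F=\{a_s\ge b_s\}$, and $s$ would be USS.

(ii)$\Rightarrow$(iii) Take $C=F^s$ and $K=O^+F$.

(iii)$\Rightarrow$(i) Necessarily $C\subset F^s$ and $K\subset O^+F$, so $F=F^s+O^+F$ and $s$ is US. The conditions $K\not\subset\ker a_s$ and $H_s\not\subset F$ exclude the two alternatives of Proposition 4.1. $\square$

**Remark 5.1.** The deduction of $F=F^s+O^+F$ from (iii) uses neither (R) nor (W). Unlike in $\mathbb R^n$, the cone $K$ need not be generated by extreme directions of $F$. Indeed, the positive cone of $L_2[0,1]$ has no extreme directions, and the inequality $\int x\ge0$ is WUS for it.

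## 6 Necessity of the hypotheses

Throughout this section $D\subset X$ is nonempty, closed and convex. Every closed convex set is the solution set of the system of all its valid inequalities. To define a system it is therefore enough to specify $F$ and a valid inequality $a_s(x)\ge b_s$ with $a_s\neq0$.

**Proposition 6.1.** *If $\dim\operatorname{lin}D=\infty$ or $D$ fails (R), then there is a system in $D$ such that $s$ is WUS and $O^+F=\{0\}$.*

*Proof.* Let $\tau$ be the last coordinate on $X\times\mathbb R$. Lemma 2.2 gives a basic sequence $(q_n)$ of unit vectors in $\widehat D$, dominated by some $e$. Fix $d\in D$, add $\eta2^{-n}(d,1)$ to $q_n$, and add $\eta(d,1)$ to $e$. For small $\eta>0$, the new sequence is basic by (B3), is dominated by the new $e$, and satisfies
$$\|q_n\|\ge\tfrac12,\qquad\tau(q_n)>0.$$
Both $e$ and $e+q_1$ dominate $(q_n)_{n\ge2}$, and at least one of them lies outside its closed span. After renaming, we may thus assume that $e\notin Y:=\operatorname{cl}\operatorname{span}\{q_n\}$.

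Each $z$ in the closed subspace $Z=\mathbb Re\oplus Y$ has a unique expansion
$$z=h(z)e+\sum_n\alpha_n(z)q_n,$$
where $h,\alpha_n\in Z^*$ and $\alpha_n(z)\to0$. Put $\xi_n=h+\alpha_n$. Then $\xi_n(z)\to h(z)$, so the $\xi_n$ vanish simultaneously only at $0$. Consider the closed convex cone
$$Q:=\{z\in Z\mid\xi_n(z)\ge0\text{ for all }n\}.$$
It contains $e$ and every $q_n$, and $h\ge0$ on $Q$. Moreover $Q\subset\widehat D$, because for $z\in Q$
$$z=\lim_N\Big[h(z)\Big(e-\sum_{n\le N}q_n\Big)+\sum_{n\le N}\xi_n(z)q_n\Big].$$

If $0\ne z\in Q$, then $\xi_n(z)>0$ for some $n$. We also have $z-\xi_n(z)q_n\in Q$, since $\xi_n(q_n)=1$ and $\xi_m(q_n)=0$ for $m\ne n$. Therefore:

$(*)$ *A linear functional that is nonnegative on $Q$ and vanishes at a nonzero point of $Q$ vanishes at some $q_n$.*

In particular, $\tau>0$ on $Q\setminus\{0\}$. Hence $F:=\{x\mid(x,1)\in Q\}$ is a nonempty closed convex subset of $D$, with $\widehat F=Q$ and $O^+F=\{0\}$.

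Extend $h$ continuously to $X\times\mathbb R$, and write $h(x,\tau)=a_s(x)-b_s\tau$. The inequality $a_s(x)\ge b_s$ is valid on $F$. It is active at the points $y_n$ defined by $(y_n,1)=q_n/\tau(q_n)$, and it is strict at the point corresponding to $e/\tau(e)$. So $a_s\neq0$ and $s$ is not carrier.

If $x\in F^*(c)$, the functional $(y,\tau)\mapsto c(y)-v(c)\tau$ is nonnegative on $Q$ and vanishes at $(x,1)$. By $(*)$, some $y_n$ belongs to $F^*(c)$. Thus $s$ is US. Since $F$ is not a halfspace, $s$ is WUS by Proposition 4.1. $\square$

The second construction produces a sum that is not closed. Opposite basic vectors with small transversal terms are a familiar way of obtaining such sums; compare Grzybowski and Przybycień (2021, Theorem 3.15). Here we must also remain inside $D$ and control every optimal set. The latter is achieved by approaching the missing point tangentially, as in (3) below.

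**Proposition 6.2.** *If $\dim\operatorname{lin}D=\infty$ or $D$ fails (W), then there is a system in $D$ such that $s$ is WUS and $F$ has an extreme point outside $H_s$.*

*Proof.* Take $u_n$, $v_n$ and $f$ from Lemma 2.3. The limit of $u_n+v_n$ belongs to $D$. After a translation, $0\in D$ and $r_n:=u_n+v_n\to0$.

Call the first two terms of the basic sequence $w$ and $d$, remove them, and renumber. Extending their coordinate functionals, we get $a,g\in X^*$ that vanish at every remaining $v_n$ and satisfy
$$a(w)=g(d)=1,\qquad a(d)=g(w)=0.$$
Discarding finitely many further terms, assume that $|a(r_n)|\le1$. Put $y_0=0$ and, for $n\ge1$,
$$\delta_n=(1+\|g\|)\|r_n\|+\tfrac1n,$$
$$y_n=u_n-a(r_n)w+\delta_nd,\qquad k_n=v_n+(1+\sqrt{\delta_n})\,w+\delta_nd.$$
For $n\ge1$ we have
$$a(y_n)=0,\qquad a(k_n)\ge1,\qquad g(y_n)>0,\qquad g(k_n)>0.$$
Since $\|r_n\|\le\delta_n\to0$,
$$\frac{y_n+k_n-w}{\sqrt{\delta_n}}\longrightarrow w. \tag{3}$$

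Define
$$G:=\operatorname{cl}\big(\operatorname{conv}\{y_n,\ n\ge0\}+\operatorname{cone}\{k_n,\ n\ge1\}\big).$$
Then $a\ge0$ on $G$, and $w\in G$ by (3). Since $w,d,v_n\in O^+D$, we have $k_n\in O^+D$ and $w+y_n\in D$ for all $n$. Hence $w+G\subset D$. It suffices to prove that the inequality $a(x)\ge0$ is WUS for $G$ and that $w\in\operatorname{extr}G$. The translate $F=w+G$, with the inequality $a(x)\ge1$, will then have the required properties.

*Step 1: every $x\in G$ can be written as*
$$x=\theta w+\sum_{n\ge1}(\lambda_ny_n+\mu_nk_n),\qquad\theta,\lambda_n,\mu_n\ge0,\quad\theta+\sum_{n\ge1}\lambda_n\le1. \tag{4}$$

Let $x=\lim_jx^j$, where $x^j=\sum_{n\ge1}(\lambda_n^jy_n+\mu_n^jk_n)$ is a finite sum with nonnegative coefficients and $\sum_n\lambda_n^j\le1$. The numbers $\sum_n\mu_n^j\le a(x^j)$ are bounded. Passing to a subsequence, assume that, as $j\to\infty$,
$$\lambda_n^j\to\lambda_n,\qquad\mu_n^j\to\mu_n,\qquad\sum_n\lambda_n^j\to l\le1,\qquad\sum_n\mu_n^j\to m.$$
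The coefficient sequences are bounded in $\ell_1$. So, for every norm null sequence $(z_n)$ of vectors or scalars,
$$\sum_n\lambda_n^jz_n\to\sum_n\lambda_nz_n,\qquad\sum_n\mu_n^jz_n\to\sum_n\mu_nz_n. \tag{5}$$

Write $y_n=-v_n+y_n'$ and $k_n=v_n+w+k_n'$, where $y_n',k_n'\to0$. Then
$$x^j=\sum_n(\mu_n^j-\lambda_n^j)v_n+\Big(\sum_n\mu_n^j\Big)w+\sum_n(\lambda_n^jy_n'+\mu_n^jk_n').$$
The last two terms converge. Hence so does the first, to some $\bar v$ in the closed span of $(v_n)$. As $(v_n)$ is basic, $\bar v=\sum(\mu_n-\lambda_n)v_n$, and so
$$x=\sum_n(\mu_n-\lambda_n)v_n+mw+\sum_n(\lambda_ny_n'+\mu_nk_n'). \tag{6}$$

We compute $f(\bar v)$ from its expansion, and also as a limit in $j$, using (5) with $z_n=f(v_n)-1$. This gives
$$\sum_n(\mu_n-\lambda_n)f(v_n)=m-l+\sum_n(\mu_n-\lambda_n)\big(f(v_n)-1\big).$$
Therefore $\theta:=m-\sum\mu_n=l-\sum\lambda_n$, and $\theta\ge0$ by Fatou's lemma. Substituting $m=\theta+\sum\mu_n$ in (6) proves (4).

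*Step 2: $w$ is an extreme point of $G$.*

By (4), $g\ge0$ on $G$, and $g(x)=0$ forces $\lambda_n=\mu_n=0$ for all $n\ge1$. Thus $G\cap\ker g$ is the segment joining $0$ and $w$. This segment is a face of $G$, so $w\in\operatorname{extr}G$.

*Step 3: the inequality $a(x)\ge0$ is WUS.*

Let $c$ attain its minimum $\nu$ on $G$ at $x$. Represent $x$ by (4), and put $\lambda_0=1-\theta-\sum_{n\ge1}\lambda_n$. Since $k_n\in O^+G$, all the terms in
$$0=c(x)-\nu=\theta\big(c(w)-\nu\big)+\sum_{n\ge0}\lambda_n\big(c(y_n)-\nu\big)+\sum_{n\ge1}\mu_nc(k_n)$$
are nonnegative. As $\theta+\sum_{n\ge0}\lambda_n=1$, either some $y_n$ or $w$ is a minimizer.

If $w$ is a minimizer, then $c(y_n+k_n-w)\ge0$ for every $n\ge1$. By (3), $c(w)\ge0=c(y_0)$, so $y_0$ is a minimizer too. In every case there is a minimizer in $\ker a$, and the inequality is US.

It is not carrier, since $a(w)=1$. Also $G\neq\{a\ge0\}$, since $w$ is extreme. Proposition 4.1 completes the proof. $\square$

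**Theorem 6.1.** *For a nonempty closed convex subset $D$ of a real Banach space, the following are equivalent:*

(i) *Every system in $D$ for which $s$ is US satisfies $F=\operatorname{cl}(F^s+O^+F)$.*

(ii) *For every system in $D$ with $O^+F=\{0\}$, if $s$ is US then it is carrier.*

(iii) *$\dim\operatorname{lin}D<\infty$ and $D$ satisfies (R).*

*Proof.* (i)$\Rightarrow$(ii) is immediate, and (ii)$\Rightarrow$(iii) follows from Proposition 6.1. Proposition 2.1(i) and Corollary 3.1 give (iii)$\Rightarrow$(i). $\square$

**Theorem 6.2.** *For a nonempty closed convex subset $D$ of a real Banach space, the following are equivalent:*

(i) *For every system in $D$, $s$ is US if and only if $F=F^s+O^+F$.*

(ii) *For every system in $D$, $s$ is WUS if and only if statement (iii) of Proposition 5.1 holds.*

(iii) *$\dim\operatorname{lin}D<\infty$ and $D$ satisfies (R) and (W).*

*When $D$ is a cone, they are also equivalent to:*

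(iv) *Every system in $D$ for which $s$ is US satisfies $\operatorname{extr}F\subset H_s$.*

*Proof.* Assume (iii). By Proposition 2.1(i), every solution set contained in $D$ satisfies (R) and (W). Statements (i), (ii) and (iv) then follow from Corollary 3.1, Proposition 5.1 and Remark 3.1.

If (iii) fails, Proposition 6.1 or Proposition 6.2 provides a system in $D$ for which $s$ is WUS and $F\ne F^s+O^+F$. In the first case this is because $F^s+O^+F=F^s\ne F$, and in the second it follows from Remark 3.1. So (i) fails, and (ii) fails by Remark 5.1.

Finally, let $D$ be a cone. Lemma 2.4, applied to $D/\operatorname{lin}D$, shows that (W) implies (R). Hence the failure of (iii) always places us under the hypothesis of Proposition 6.2, and (iv) fails. $\square$

To state some consequences, we say that the *closed decomposition* holds in $D$ if statement (i) of Theorem 6.1 is true. We say that the *exact decomposition* holds in $D$ if statement (i) of Theorem 6.2 is true.

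**Corollary 6.1.** (i) *Each of the two decompositions holds in $D=X$ if and only if $\dim X<\infty$.*

(ii) *Each of them holds in the positive cone of a Banach lattice if and only if the norm is order continuous.*

(iii) *The exact decomposition holds in every normal cone of $X$ if and only if $X$ is reflexive.*

(iv) *The closed decomposition holds in every normal cone of $X$ if and only if $X$ has no subspace isomorphic to $c_0$.*

*Proof.* We check the conditions of Theorems 6.1 and 6.2.

(i) We have $\operatorname{lin}X=X$, and $X$ trivially satisfies (R) and (W).

(ii) By (B7), property (R) for the positive cone is equivalent to order continuity. It remains to derive (W) from order continuity. If $u_n,v_n\ge0$ and $u_n+v_n\to e$, then
$$0\le v_n-v_n\wedge e=(v_n-e)^+\le|u_n+v_n-e|.$$
So $v_n-v_n\wedge e\to0$, while $v_n\wedge e$ lies in the weakly compact order interval $[0,e]$.

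(iii) Sufficiency follows from Lemma 2.4. For necessity, assume that $X\ne\{0\}$ and take $f\in X^*$ of norm one. The cone $D=\{x\mid\|x\|\le2f(x)\}$ is normal and contains a closed ball, with centre $e$ and radius $\eta>0$. If $\|x_n\|\le\eta$, then (W) applied to $e-x_n$ and $e+x_n$ shows that $(x_n)$ has a weakly convergent subsequence. Hence $X$ is reflexive.

(iv) A dominated sequence in a normal cone has bounded finite subsums, so sufficiency follows from (B4). Conversely, if $X$ contains a copy of $c_0$, then it contains a copy of the space of convergent sequences, which is isomorphic to $c_0$. The image of the positive cone of that space is normal. It is not regular, because the unit vectors are dominated by $(1,1,\dots)$. $\square$
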